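# RECOVERY IN POLYNOMIAL TIME BY NETWORKS OF LEARNING AUTOMATA: A UNIVERSAL CONSTRUCTION AND A BARRIER FOR THE LANGEVIN EQUATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** *Feedforward networks of parametrised learning automata are considered, updated from a binary reinforcement by the decentralised algorithm of Phansalkar and Thathachar. Take any learner that makes T trials and keeps S bits, updated from the reinforcement alone. It is shown that a randomly constructed network of 12S + O(log(T/ε)) automata comes within ε of this learner, in expectation, in every environment and from every initial state. The number of steps is polynomial in S, T, 1/ε and the logarithm of the size of the initial state. The network recovers in the same time after any change of environment, with constant parameters and no external reset. It has fixed randomised units designed for the learner, and one of its automata has a steep probability generating function. It is then shown that the Langevin equation, by which the algorithm is usually analysed, has no such property. On a problem with O(q) output bits that can be learnt in O(q log q) trials, its recovery time is exponential in q. This holds at every constant temperature and on every network whose log-probabilities are smooth with polynomially bounded gradient.*

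## 1 INTRODUCTION:

A team of Learning Automata that follows the gradient of a common reinforcement can stop at a local optimum [NT89]. Estimator algorithms find the global optimum, but they store an estimate for every joint action. Phansalkar and Thathachar [PT92] gave a decentralised alternative, in which each Parametrised Learning Automaton (PLA) adds noise of constant variance to the REINFORCE update [W92]. They approximated it by the Langevin equation, whose invariant measure concentrates on the global optima at low temperature. Their evidence on speed was a simulation started near a local maximum. This leaves open which problems the algorithm can solve quickly from a bad initial state, when the network may be chosen to suit the problem.

In this paper the question is answered up to polynomial factors. On a suitable network the algorithm matches any learner that updates its memory from the reinforcement alone (Theorem 3.1). The number of automata is linear in the memory of the learner and logarithmic in its number of trials. The construction uses one automaton for which the Langevin approximation fails. Some such failure is necessary, since the Langevin equation needs exponential time on an easy problem for every network with polynomially bounded log-probability gradients (Theorem 4.1).

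The closest positive results concern other update rules. Gradient descent can emulate statistical query algorithms from a designed initialisation [AS20, AKMSS21]. In [AKMSS21] the number of parameters grows with the number of queries. Feldman [F08] emulates correlational queries in Valiant's model of evolution from an arbitrary start, by restarting the emulation. He also obtains monotone emulation for a fixed distribution and quadratic loss [F12]. In that model the designer chooses the mutation operator. Here the update rule is prescribed, each automaton sees only its own action and the reinforcement, and the same automata are reused throughout.

Bounds for Langevin dynamics usually concern a given objective [HKS89, RRT17], as do recent results on the benefits of restarts and schedules [KM26, OHKSC26]. They leave open that another architecture might remove the barriers. The example in Section 4 is fixed before the architecture is chosen. Irreversibility due to a finite step size is studied in [ZRLC26], and a related limit on sensing at equilibrium appears in [GW14].

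Several devices are borrowed. These are restarting [F08], running a learner on fabricated answers [BF02, F12], majority voting [vN56], computation paced by a random walk [B82], testing a bounded convex function along a martingale [P75], and the forward-backward decomposition of a reversible diffusion [LZ88].

## 2 NOTATION:

At each instant an environment $\mathcal E$ presents an independent context $c$ from a fixed distribution. If action $a$ is chosen, it emits a Scalar Reinforcement Signal (SRS) $r\in\{0,1\}$ with mean $d(a,c)$. A *policy* $\pi$ is a possibly randomised map from contexts to actions. Its value is

$$J(\pi)=E\,d(\pi(c),c). \tag{2.1}$$

Convex combinations of policies denote random mixtures, so $J$ is affine.

A network contains $N$ PLAs. The $i$th has internal state $u_i$ and independently chooses $\alpha_i$ from a finite set with probability $g_i(\alpha_i,u_i)>0$. Fixed memoryless units compute the output from $\alpha=(\alpha_i)$, the context and fresh random bits. The random bits are an addition to the model of [PT92], equivalent to padding the context with irrelevant components. Put

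$$f(u)=E[r\mid u],\qquad G=\sup_{\alpha,u}\Big\|\nabla_u\sum_i\ln g_i(\alpha_i,u_i)\Big\|_2. \tag{2.2}$$

For the softmax functions suggested in [PT92], $G^2\le 2N$.

A *learner with $S$ bits and $T$ trials* has a read-only random seed and a memory word in $\{0,1\}^S$, initially zero. In trial $t=0,\dots,T-1$ it uses a policy determined by the seed, $t$ and the word. The next word is determined by these and the SRS. The seed and the last word determine a final policy, whose expected value is denoted by $W(\mathcal E)$. Thus the policies may use the context freely, but the memory update, like that of a PLA, does not see it.

## 3 ALGORITHM AND ANALYSIS:

The algorithm of [PT92] updates each component of the state by

$$u_{ij}(k+1)=u_{ij}(k)+b\,r(k)\frac{\partial\ln g_i}{\partial u_{ij}}+b\,h'(u_{ij}(k))+\sqrt b\,s_{ij}(k). \tag{3.1}$$

Here $g_i$ is evaluated at $(\alpha_i(k),u_i(k))$, the $s_{ij}(k)$ are bounded i.i.d. variables with mean zero and variance $\sigma^2$, and

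$$h(x)=-K\,(|x|-L)_+^{2n}. \tag{3.2}$$

Its limit as $b\to0$, on the time scale $t=kb$, is the Langevin equation

$$dz=\nabla V(z)\,dt+\sigma\,dw,\qquad V(u)=f(u)+\sum_{i,j}h(u_{ij}). \tag{3.3}$$

Given a recovery time $k^*$, the guaranteed performance of a network in $\mathcal E$ is defined as

$$R(\mathcal E)=\inf E[r(k)]. \tag{3.4}$$

The infimum is over all $u(0)$, all $k_0\ge0$, all sequences of environments that equal $\mathcal E$ from instant $k_0$ on, and all $k\ge k_0+k^*(1+\ln(1+\|u(0)\|_\infty))$.

**Theorem 3.1:** Let a learner with $S$ bits and $T$ trials be given, and let $0<\varepsilon\le1/10$. There are a random network of $N\le12S+O(\log(T/\varepsilon))$ PLAs, constant parameters common to all of them, and a recovery time $k^*$, such that under (3.1)

$$E\,R(\mathcal E)\ \ge\ W(\mathcal E)-\varepsilon\quad\text{for every environment }\mathcal E. \tag{3.5}$$

The expectation is over the draw of the network. Further,

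i) $k^*$, $1/b$, $1/\sigma$, $1/K$ and $G$ are bounded by a fixed polynomial in $S$, $T$ and $1/\varepsilon$. Also $L=n=1$, and the perturbations are uniformly distributed.

ii) Every PLA has a scalar state. All but one have two actions and the logistic generating function. The remaining one has polynomially many actions and a smooth positive generating function.

iii) If the maps of the learner have circuits of size $H$ for each seed and trial, the fixed units have size polynomial in $H$, $S$, $T$ and $1/\varepsilon$.

**Comment:** If the learner is $\varepsilon$-optimal on a class of environments, the network is $2\varepsilon$-optimal on it in the sense of (3.5). Conversely, $k$ steps of (3.1) on any network form a learner with $S=T=k$, whose memory is the SRS history. So the problems that networks solve in polynomially many steps are exactly those that learners solve in polynomially many trials. The learners include the estimator algorithms for teams. In two class pattern recognition they include all correlational statistical query algorithms, and hence all statistical query algorithms when the context distribution is known [BF02].

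The proof has three parts. The learner is first reduced to a program that only compares values of policies. A network is then built in which one PLA performs a slow random walk and paces this program. Finally the other PLAs are shown to execute it. It suffices to prove (3.5) with $O(\varepsilon)$ in place of $\varepsilon$, where the implied constant is absolute.

### Reduction to comparisons

A *comparison program* on $B$ bits has a start word $x_0\in\{0,1\}^B$. To each word $x$ it assigns a string $\mathrm{next}(x)$ of $B-1$ bits, a pair of policies $P_x^1,P_x^0$, and an output policy $\Pi_x$. The *successor* of $x$ is $\mathrm{next}(x)$ followed by the *answer bit* $1\{J(P_x^1)>J(P_x^0)\}$. Let $x_{i+1}$ be the successor of $x_i$.

**Lemma 3.1:** There are $B\le2S+O(\log(T/\varepsilon))$, an even $Q$ and $\mu\le\varepsilon/(3Q)$, with $Q$ and $1/\mu$ polynomial in $T/\varepsilon$, for which the following holds. A comparison program and policies $\pi_0,P^1,P^0$ can be drawn without knowledge of the environment. For each $\mathcal E$ there is a random variable $W^*\in[0,1]$ with mean $W(\mathcal E)$ such that, with probability at least $1-3\varepsilon$, either

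a) $W^*\le J(\pi_0)+\varepsilon$, or

b) $|J(P^1)-J(P^0)|\ge\mu$, $\ |J(P^1_{x_i})-J(P^0_{x_i})|\ge\mu$ for all $i$, and $J(\Pi_{x_i})\ge W^*-\varepsilon$ for all $i\ge Q$.

**Proof:** Draw the seed and independent uniform $U_0,\dots,U_{T-1}\in[0,1]$. In the *reference run* the learner uses policies $\pi_0,\pi_1,\dots$ and is given the SRS $1\{J(\pi_t)>U_t\}$. This run has the law of a true run. Let $W^*$ be the value of its final policy $\pi_T$. Put $J_0=J(\pi_0)$ and $\tau=\varepsilon/(2T)$. Since $\pi_t$ is independent of $U_t$, with probability at least $1-\varepsilon$,

$$|J(\pi_t)-U_t|>\tau\quad\text{for all }t<T. \tag{3.6}$$

Assume this. For $y\in[0,1]$ consider the run in which the SRS is $1\{y>U_t\}$. There are at most $T+1$ such runs, and they do not depend on the environment. List their policies, including the final ones, as $\varphi_1,\dots,\varphi_m$ with $m=(T+1)^2$, allowing repetitions. Draw independent uniform $\omega_j\in[0,1]$ and put

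$$P^1=\frac1m\sum_j[\omega_j\varphi_j+(1-\omega_j)\pi_0],\qquad P^0=\frac1m\sum_j[(1-\omega_j)\varphi_j+\omega_j\pi_0].$$

Suppose $|J(\varphi_j)-J_0|\le\tau$ for every $j$. By (3.6) and induction on $t$, the run with $y=J_0$ is the reference run. So (a) holds.

Otherwise some $|J(\varphi_j)-J_0|$ exceeds $\tau$. Given the other weights, $a=J(P^1)-J(P^0)$ is then uniform on an interval of length at least $2\tau/m$. Hence $|a|\ge a_0:=\varepsilon\tau/m$ with probability at least $1-\varepsilon$. Assume this too.

The program goes through the points $(y,\hat a)$ of a grid on $[0,1]\times[-1,1]$ with spacing at most $a_0\tau/4$. For each point it simulates the learner. When the learner uses $\pi$ in trial $t$, it is given SRS 1 if

$$\operatorname{sgn}(\hat a)\,\big[\hat a\,(J(\pi)-J_0)-(U_t-y)\,a\big] \tag{3.7}$$

is positive. At the end of each simulation the program tests the sign of $J(\pi)-J(\pi')$, where $\pi$ is the final policy and $\pi'$ is a stored champion. It keeps the winner as champion. The champion is initially arbitrary and is always the output policy.

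Let $Q$ be even and exceed the total number of tests by 2 or 3. Put $\eta=a_0\tau/(4Q)$. To the $i$th tested quantity add $\zeta_i a$, where the $\zeta_i$ are drawn independently and uniformly from $[-\eta,\eta]$. After the last test the program keeps its champion and compares $P^1$ with $P^0$ for ever. A word consists of two memory words of the learner, a counter up to $Q$ and the answer bit. Words that cannot occur are treated arbitrarily.

Each tested quantity is a linear combination of policy values with known coefficients. These sum to zero, and the positive ones sum to at most 3. One third of the quantity is therefore $J(P_x^1)-J(P_x^0)$ for two mixtures, padded equally with $\pi_0$.

Given the earlier offsets, each tested quantity is uniform on an interval of length at least $2\eta a_0$. With $\mu=\varepsilon\eta a_0/(3Q)$, all of them have absolute value at least $3\mu$ with probability at least $1-\varepsilon$.

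At the grid point nearest to $(J_0,a)$, the quantity (3.7) with its offset is within $a_0\tau/2$ of $|a|(J(\pi)-U_t)$. By (3.6), that simulation is the reference run. Each champion is within $\eta$ of the better of the two policies compared. So the last champion has value at least $W^*-Q\eta\ge W^*-\varepsilon$, and (b) holds. ∎

### The network

There are $6B+2$ two-action PLAs, called *workers*. Each has $g(1,u)=\ell(u)=1/(1+e^{-u})$. Two *registers* $X$ and $Y$ consist of $B$ triples of workers each. The word played by a register is obtained by taking the majority in each triple. The other two workers are the *polarity* and the *gate*. One further PLA is the *timer*, so $N=6B+3$. Put

$$\theta=\frac{\varepsilon\mu}{4N},\quad \delta=\frac{\theta}{4N},\quad K=\delta^4,\quad \rho=K^6,\quad b=K^{18},\quad w=\frac{\varepsilon}{2Q+1}. \tag{3.8}$$

Then $N$, $Q$, $1/w$ and $1/\varepsilon$ are at most $1/\delta$. The term $\sqrt b\,s_{ij}$ is taken uniform on $[-b,b]$, so that $\sigma^2=b/3$.

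The points $-1+jw$, $1\le j\le2Q+1$, cut the line into *cells* $0,\dots,2Q+1$, numbered from the left. The last cell is $[-1+\varepsilon,\infty)$. Around each cut point there is a *layer* of width $b^4$. Outside the layers, the timer plays the number of the cell containing its state with probability $1-\delta$, and the other numbers with equal probabilities. Inside the layers these probabilities are interpolated smoothly, with $|\partial\ln g/\partial u|=O(Q/(\delta b^4))\le b^{-5}$. Outside the layers the timer's gradient term in (3.1) is exactly zero.

The action of the timer is read as an instruction, according to Table 1.

| TIMER ACTION | REGISTER X | REGISTER Y |
|---|---|---|
| 0 | write $x_0$ | hold |
| 2, 6, …, 2Q−2 | hold | write the successor of X |
| 4, 8, …, 2Q | write the successor of Y | hold |
| odd | hold | hold |

*Table 1*

With probability $1-\varepsilon$ the network uses its main policy. This is $\Pi_X$ if the timer plays $2Q+1$ and the gate plays 1, and it is $\pi_0$ otherwise.

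With probability $\varepsilon$ the network chooses uniformly a worker $i$ other than the gate, and tests it. To *approve* means to use $P^{\alpha}$, where $\alpha$ is the action of the polarity. To *abstain* means to use $(P^0+P^1)/2$. The tests are as follows.

i) If $i$ is the polarity, approve.

ii) If $i$ is in a held register, approve if its triple is unanimous, and abstain otherwise.

iii) If $i$ is to receive the answer bit of the successor of $x$, use $P_x^{\alpha_i}$.

iv) If $i$ is to receive a bit of $x_0$ or of $\mathrm{next}(x)$, approve if $\alpha_i$ equals that bit, and abstain otherwise.

### Analysis of the updates

Put $k_1=\lceil1/(bK^4)\rceil$, $k_2=\lceil b^{-2}\rceil$ and $k^*=(\lceil1/\varepsilon\rceil+3)k_2$. Fix the network, and fix an initial state, a history and an instant $k$ allowed in (3.4). The environment is $\mathcal E$ throughout the *window* $[k-k^*,k]$. Let $I=[k-\lceil1/\varepsilon\rceil k_2,\,k]$.

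If $|\partial\ln g_i/\partial u_i|\le G_i$, then in any environment the excess $e_i=(|u_i|-1)_+$ satisfies

$$e_i(j+1)\le(1-2bK)\,e_i(j)+b(G_i+1). \tag{3.9}$$

So in the window the workers have $|u_i|\le2+1/K$, and the timer has excess at most $1+b^{-5}/K$.

For a worker let $\Delta_i=E[r\mid u,\alpha_i=1]-E[r\mid u,\alpha_i=0]$. Its update is

$$u_i(j+1)=u_i(j)+b\,[\ell'(u_i)\Delta_i+h'(u_i)]+M_i(j+1)-M_i(j). \tag{3.10}$$

Here $M_i$ is a martingale with increments at most $3b$, and the drift in brackets has absolute value at most 3.

A worker is *pushed* towards 1 if $\Delta_i\ge\theta$, and towards 0 if $\Delta_i\le-\theta$. It is *firm* if it was pushed towards the same action at each of the preceding $k_1$ instants. A register is firm at $x$ if each of its workers is firm at the corresponding bit of $x$. Let $\xi$ be the state of the timer and $Z$ the running sum of its perturbations.

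**Lemma 3.2:** With probability $1-O(\varepsilon)$:

i) Each $M_i$, and $Z$, changes by at most $\rho$ over any stretch of at most $k_1$ steps in the window.

ii) Throughout $I$, every firm worker plays its action with probability at least $1-\delta$, and every worker has $|u_i|\le3+\ln(1/K)$.

iii) The timer avoids the layers after the first instant of the window, and $|\xi|\le1+\varepsilon$ throughout $I$.

**Proof:** By Azuma's inequality, a given stretch violates (i) for a given martingale with probability at most
$$2\exp(-\rho^2/(18b^2k_1))\le2\exp(-K^{-2}/36).$$
The number of cases is bounded by a fixed power of $1/K$. The perturbation has density $1/(2b)$, so the timer lands in a layer during the window with probability at most $k^*(2Q+1)b^3=O(\varepsilon)$. Exclude these events.

Consider a sequence $v$ of the form (3.10), with $|v|\le2+1/K$, drift bounded by 3 and noise satisfying (i). Suppose that during $[j-k_1,j)$ its drift is at least $K^2$ whenever $v\le c$. Then

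$$v(j)\ge c-2\rho. \tag{3.11}$$

Indeed, $v$ cannot stay below $c$ throughout, since it would rise by $K^{-2}-\rho$ and leave its range. After its last instant above $c$ it loses at most $3b+\rho$.

Let $\lambda=\ln(1/\delta)$, and take a worker pushed towards 1. Its drift is at least $2K$ for $v\le-2$. For $-2\le v\le\lambda+1$ it is at least $\theta\delta/11-2K\lambda\ge K$. By (3.11), a worker firm at 1 has $v\ge\lambda$, so $\ell(v)\ge1-\delta$. Any worker has drift at least $2K-e^v\ge K$ for $v\le-2-\ln(1/K)$. These facts and their mirror images give (ii).

For the timer, (3.9) holds with $G_i=0$ after the first step. So $|\xi|\le2+1/K$ after $k_2$ further steps. Its drift is at least $K\varepsilon\ge K^2$ below $-1-\varepsilon/2$. Now (3.11) and its mirror image give (iii). ∎

An *entrance* is an instant of $I$ at which the timer is in an even cell other than the even cell it last occupied during $I$. Its first instant in an even cell also counts.

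**Lemma 3.3:** With probability $1-O(\varepsilon)$, the timer visits cell 0 during $I$ and is in the last cell throughout $[k-k_1,k]$. Moreover, after each entrance it spends $k_1$ consecutive instants in the cell entered, before the next entrance and before $k-k_1$.

**Proof:** By Lemma 3.2 it suffices to study the recursion $\xi(j+1)=\xi(j)+bh'(\xi(j))+Z(j+1)-Z(j)$. The map $\xi\mapsto\xi+bh'(\xi)$ is increasing and fixes $[-1,1]$. On the event of Lemma 3.2, for $c\in[-1,1]$,

$$\xi(j)\le c\ \Longrightarrow\ \xi(j')\le c+\rho\quad(j\le j'\le j+k_1). \tag{3.12}$$

To see this, start from the last instant before $j'$ with $\xi\le c$, after which $h'\le0$. The mirror statement also holds.

By the Berry–Esseen theorem, $Z$ falls by 3 over a block of $k_2$ steps with probability at least an absolute positive constant. So it does so on some block of $I$, with probability $1-O(\varepsilon)$. If the timer avoided cell 0, then $h'\le0$ throughout, and $\xi$ would fall by 3 from at most $1+\varepsilon$. Hence it visits cell 0.

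Consider next the reversed walk $Z(k)-Z(j)$ as $j$ decreases from $k$. Because of the fall just found, it leaves $[-1,3\varepsilon]$ within $I$. By optional stopping it leaves downwards with probability at most $3\varepsilon+b$. Suppose it leaves upwards, at $j$.

- If $\xi\le1$ on $[j,k)$, then $\xi(k)\ge\xi(j)+Z(k)-Z(j)>-1+2\varepsilon$.
- Otherwise let $j'$ be the last instant there with $\xi>1$. Then $\xi(k)\ge1+Z(k)-Z(j')\ge0$.

In both cases (3.12) gives $\xi>-1+2\varepsilon-\rho>-1+\varepsilon+w$ on $[k-k_1,k]$.

The *core* of an even cell consists of its points at distance more than $\rho$ from its finite ends. By (3.12), a timer in the core stays in the cell for $k_1$ steps. Call an entrance bad if the timer reaches distance $w$ from the cell before it reaches the core. Until one of these happens it moves as $Z$ does. Optional stopping therefore bounds the conditional probability of a bad entrance by $(\rho+b)/w$.

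Between successive entrances the timer crosses an odd cell inside $[-1,1]$, during which $Z$ changes by at least $w$. Mark the successive instants at which $Z$ has moved by at least $w/2$ since the previous mark. Each crossing contains a mark. The squared increments between marks have total expectation at most $b^2k^*$. So the expected number of bad entrances is at most

$$(1+4b^2k^*/w^2)(\rho+b)/w=O(\varepsilon).$$

The timer is at distance at least $w$ from the cell entered both at the next entrance and at $k-k_1$. The last assertion follows. ∎

**Proof of Theorem 3.1:** Work on the events of Lemmas 3.2 and 3.3.

*The registers.* Suppose (b) of Lemma 3.1 holds. Choosing the better of $P^1,P^0$ gains the polarity at least $\varepsilon\mu/N$ in its own test and loses nothing elsewhere. So it is firm at that choice throughout $I$. Two rules then hold in $I$.

*Rule 1.* If a register is firm and the timer's cell holds it, each of its workers is pushed towards its present bit.

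*Rule 2.* If the timer's cell writes a successor and the other register is firm at $x_{i-1}$, each written worker is pushed towards its bit of $x_i$. In cell 0, each worker of $X$ is pushed towards its bit of $x_0$.

To check these, fix a worker. With probability at least $1-N\delta$, the timer and all other firm workers play their likely actions. On that event, change the fixed worker's action from wrong to right. In Rule 1 no majority changes, so only the tests of its triple are affected. In Rule 2 only its own test is affected. In both cases the expected SRS rises by at least $(\varepsilon/N)(\mu/2)=2\theta$. Off that event it falls by at most 1. The net advantage is at least $2\theta-2N\delta=3\theta/2$.

Number the entrances $0,1,\dots,i^*$, starting from the last entrance to cell 0. Successive entrances are to neighbouring even cells, so they write different registers. It is claimed that the register written at entrance $i$ is firm at $x_i$ by the next entrance, or by $k-k_1$ if $i=i^*$.

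Until the next entrance the timer stays in the cell entered or in an adjacent odd cell. For $i\ge1$ the other register is firm at $x_{i-1}$ by induction, and stays firm by Rule 1. By Rule 2 and the stay of $k_1$ instants in Lemma 3.3, the written register becomes firm at $x_i$. It then remains firm, by Rule 2 in the even cell and Rule 1 in the odd cells. This proves the claim.

The last entrance is to cell $2Q$. Hence $i^*\ge Q$, and $X$ is firm at $x_{i^*}$ throughout $[k-k_1,k]$.

*The gate.* The next estimate does not use (b). During $[k-k_1,k]$ the action probabilities of the timer are constant. Let $p$ be the probability that the gate plays 1, and let $\Gamma=E[J(\Pi_X)\mid u]-J_0$. Then

$$|f-J_0-p\,\Gamma|\le2\varepsilon,\qquad \Delta_{\rm gate}=(1-\varepsilon)(1-\delta)\,\Gamma. \tag{3.13}$$

It is claimed that

$$f(u(k))\ge J_0-O(\varepsilon). \tag{3.14}$$

If $\Gamma<-\varepsilon$ throughout $[k-k_1,k)$, the gate is firm at 0 at instant $k$, and (3.14) follows. Otherwise $f(u(j))\ge J_0-3\varepsilon$ at some instant $j$ of that interval.

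In the second case regard $V$ as a function of the workers only, omitting the timer's penalty. Its gradient is $N$-Lipschitz and has norm at most $3\sqrt N$ along the path. Put $\tilde u(i)=u(i)-M(i)+M(j)$. Then $\|\tilde u(i)-u(i)\|\le\rho\sqrt N$ and $\tilde u(i+1)=\tilde u(i)+b\nabla V(u(i))$. Taylor's formula gives

$$V(\tilde u(i+1))\ge V(\tilde u(i))-3bN^2\rho-5N^2b^2.$$

Summing over at most $k_1$ steps gives $V(u(k))\ge V(u(j))-O(N^2K^2)$. By Lemma 3.2(ii), $0\le f-V\le NK(2+\ln(1/K))^2\le\varepsilon$. This proves (3.14).

*Conclusion.* In case (a), (3.14) gives $f(u(k))\ge W^*-O(\varepsilon)$. It does so also in case (b) if $J(\Pi_{x_{i^*}})<J_0+2\varepsilon$. In the remaining case,
$$\Gamma\ge J(\Pi_{x_{i^*}})-J_0-N\delta\ge\varepsilon$$
throughout $[k-k_1,k]$. The gate is then firm at 1, and (3.13) gives the same bound.

Since $E[r(k)]=Ef(u(k))$, every draw satisfying (a) or (b) has $R(\mathcal E)\ge W^*-O(\varepsilon)$. Averaging over the draw proves (3.5).

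Statements (i) and (ii) follow from the construction. For (iii), the fixed units need the learner's circuits, tables of polynomial size, majorities and mixtures. Every advantage used above is at least $3\theta/2$. The mixing probabilities may therefore be rounded to $O(\log(1/\theta))$ binary digits, changing each conditional mean of the SRS by at most $\theta/4$. ∎

## 4 AN EXAMPLE:

In this section the algorithm is compared with its Langevin approximation on a problem with a single context. The actions are the nodes of a complete ternary tree of depth $2q$, so the output of the network has $O(q)$ bits.

Each internal node $v$ has a label $y_v\in\{0,\tfrac14,\tfrac12\}$, which points to its first, second or third child respectively. Following the pointers from the root leads to a leaf, $\mathrm{leaf}(y)$. In the environment $\mathcal E_y$, an internal node has $d(v)=y_v$ and every leaf has $d=0$. The environment $\mathcal E_y^+$ is the same except that $d(\mathrm{leaf}(y))=1$.

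A learner can read each pointer on the path in $O(\log(q/\varepsilon))$ trials. By Theorem 3.1, a network of polynomial size with $O(q+\log(1/\varepsilon))$ PLAs has $E\,R(\mathcal E_y^+)\ge1-\varepsilon$ for every $y$, with $k^*$ and $G$ polynomial in $q/\varepsilon$.

**Theorem 4.1:** For each $q$ there is a random pair $(y,y')$ with the following property. Take any network whose $g_i$ are twice continuously differentiable with $G<\infty$, any $L,K,n$, and any $\sigma>0$. Let $z(0)$ have the invariant law of (3.3) in $\mathcal E_y$, and let $z(t)$ follow (3.3) in $\mathcal E_{y'}^+$. With $\gamma=2^{-q/3}$, the expected SRS in $\mathcal E_{y'}^+$, averaged also over the pair, satisfies

$$Ef(z(t))\le\tfrac12+7\gamma+5G\sqrt{\gamma t}\qquad(t\ge0). \tag{4.1}$$

**Comment:** For $q\ge18$, reaching expected SRS $3/4$ takes time at least $2^{q/3}/(1600G^2)$. The invariant law is approached in total variation from every initial state, so the bad start results simply from long training in $\mathcal E_y$. The law of the pair does not depend on the network, so drawing the network at random does not help.

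**Proof:** Put $\beta=2/\sigma^2$. Let $f_y$ and $V_y$ be the functions $f$ and $V$ in $\mathcal E_y$. Then $f_y$ is linear in $y$ and at most $1/2$. The diffusion is reversible with respect to

$$\nu_y(du)=e^{\beta V_y(u)-\Phi(y)}du,\qquad\Phi(y)=\ln\int e^{\beta V_y(u)}du.$$

*The pair.* Start with every label equal to $1/4$, and apply the following procedure Visit to the root.

i) If $v$ has depth $q$, replace the labels of all internal nodes in its subtree, in one step, by independent fair choices from $\{0,\frac12\}$. Call this a *large step*.

ii) If $v$ has smaller depth, Visit its second child. Then, in one step, replace $y_v$ by a fair choice from $\{0,\frac12\}$. Then Visit the child to which $y_v$ now points.

Whenever a node is visited, the path passes through it and its subtree is untouched. Hence the successive labellings form a martingale. There are $2^q$ large steps. Given the past, the leaf reached after a large step is uniform on a set of $2^q$ leaves.

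For a step from $y$ to $y'$, the relative entropy is

$$\mathrm{KL}(\nu_y\|\nu_{y'})=\Phi(y')-\Phi(y)-\beta\int(f_{y'}-f_y)\,d\nu_y. \tag{4.2}$$

The integral has conditional mean zero. Also $\Phi$ varies by at most $\beta$ over all labellings. So the expectations of the nonnegative terms (4.2) sum to at most $\beta$.

Let $(y,y')$ be the labellings before and after a uniformly chosen large step. Let $D(u)$ be the probability that the network outputs $\mathrm{leaf}(y')$. The probabilities of the leaves sum to at most 1, so $E\int D\,d\nu_y\le2^{-q}$. Therefore

$$\Lambda:=\beta^{-1}\mathrm{KL}(\nu_y\|\nu_{y'})+\int D\,d\nu_y\quad\text{satisfies}\quad E\Lambda\le2\gamma^3. \tag{4.3}$$

Fix the pair. In $\mathcal E^+_{y'}$ the expected SRS is $f=f_{y'}+D$, and (2.2) gives $\|\nabla D\|\le GD$. If $D$ vanishes identically then $f\le1/2$. Otherwise $D>0$ everywhere. It may be assumed that $G^2\gamma t\le1/100$ and $\gamma\le1/14$, since (4.1) is trivial otherwise.

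*Case 1: $\sigma^2\le\gamma$.* Choose a smooth $\chi:[0,1]\to[0,2\gamma]$ that equals the identity on $[0,\gamma]$. Consider the Langevin diffusion $\tilde z$ for $V_{y'}+\chi(D)$, with invariant law $\tilde\nu$. With the same start and noise, it agrees with $z$ until $D$ reaches $\gamma$. Also

$$\sigma^2\,\mathrm{KL}(\nu_y\|\tilde\nu)\le\sigma^2\,\mathrm{KL}(\nu_y\|\nu_{y'})+4\gamma\le2\Lambda+4\gamma.$$

Let $\psi=\ln D$, so that $\|\nabla\psi\|\le G$. Let $F$ be the event that $\psi(\tilde z(s))\ge\psi(\tilde z(0))+1$ for some $s\le t$.

When $\tilde z$ starts from $\tilde\nu$, its time reversal on $[0,t]$ has the same law. Apply Itô's formula in both directions and subtract, as in [LZ88]. This gives

$$2[\psi(\tilde z(s))-\psi(\tilde z(0))]=M(s)-\hat M(t)+\hat M(t-s).$$

Here $M$ and $\hat M$ are continuous martingales in their own filtrations, starting at zero, with quadratic variation at most $\sigma^2G^2t$. On $F$, one of them reaches absolute value $2/3$. Since $\sigma^2G^2t\le1/100$,

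$$P_{\tilde\nu}(F)\le4\exp\Big(-\frac{2}{9\sigma^2G^2t}\Big)\le\exp\Big(-\frac1{5\sigma^2G^2t}\Big).$$

The relative entropy between the path laws started from $\nu_y$ and $\tilde\nu$ is $\mathrm{KL}(\nu_y\|\tilde\nu)$. The inequality $P(F)\le(\mathrm{KL}(P\|P')+\ln2)/\ln(1/P'(F))$ now gives

$$P_{\nu_y}(F)\le5G^2t\,(2\Lambda+5\gamma).$$

By Markov's inequality, $D(z(0))>\gamma/e$ with probability at most $e\Lambda/\gamma$. Outside these two events $D$ stays below $\gamma$, so $z=\tilde z$ and $f(z(t))\le\frac12+\gamma$. Averaging over the pair with (4.3),

$$Ef(z(t))\le\tfrac12+\gamma+2e\gamma^2+45G^2\gamma t.$$

This implies (4.1).

*Case 2: $\sigma^2>\gamma$.* Now $\mathrm{KL}(\nu_y\|\nu_{y'})\le2\Lambda/\gamma$. By Pinsker's inequality the two laws are within $\sqrt{\Lambda/\gamma}$ in total variation. Their densities satisfy $\int(\sqrt{\nu_y}-\sqrt{\nu_{y'}})^2\le\mathrm{KL}(\nu_y\|\nu_{y'})$. Since $D\le1$, it follows that

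$$\int D\,d\nu_{y'}\le2\int D\,d\nu_y+2\,\mathrm{KL}(\nu_y\|\nu_{y'})\le6\Lambda/\gamma.$$

Compare the stationary diffusion in $\mathcal E_{y'}$ with the diffusion in $\mathcal E^+_{y'}$ started from $\nu_{y'}$. Their drifts differ by the bounded field $\nabla D$. By Girsanov's theorem, the relative entropy of the first path law with respect to the second is

$$\frac{t}{2\sigma^2}\int\|\nabla D\|^2d\nu_{y'}\le\frac{3G^2t\Lambda}{\gamma^2}.$$

Using Pinsker's inequality again, the expected SRS for the fixed pair is at most

$$\tfrac12+\frac{6\Lambda}{\gamma}+\sqrt{\frac{\Lambda}{\gamma}}+\sqrt{\frac{3G^2t\Lambda}{2\gamma^2}}.$$

This is concave and increasing in $\Lambda$. By (4.3) its mean is at most $\frac12+12\gamma^2+\sqrt2\,\gamma+G\sqrt{3\gamma t}$, which implies (4.1). ∎

Theorem 4.1 applies to the networks of Section 3 themselves. There is no conflict with the weak convergence theorem of [PT92], which sends $b$ to zero with the network and $\sigma$ fixed. In that limit the timer passes through each layer and responds to the change of reinforcement across it. At the value of $b$ in (3.8) it steps over the layers.

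## 5 CONCLUSIONS:

On a suitably designed network, the decentralised algorithm (3.1) matches any learner whose memory is updated from a binary reinforcement alone. It does so from every initial state and after every change of environment, with polynomial loss in time. The number of automata is linear in the learner's memory, up to a logarithmic term. The Langevin equation at constant temperature cannot do this on any network with polynomially bounded $G$. One automaton outside the Langevin regime is enough to remove the obstacle.

The polynomials obtained are of high degree, and no practical speed is claimed. The theorem gives no guarantee for an architecture chosen independently of the learner. Whether it holds when every automaton uses the softmax function is left open.
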